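# CONVERGENT PROXIMAL POINT SEQUENCES FOR METRICALLY REGULAR MAPPINGS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a set-valued mapping between Banach spaces that is metrically regular at $\bar x$ for $0$ and whose graph is locally closed at $(\bar x,0)$. Let the functions $g_n$ vanish at the origin and be Lipschitz on a common neighborhood of it, with constants satisfying $\sup_n\lambda_n<1/(2\operatorname{reg}T(\bar x|0))$. Aragón Artacho, Dontchev and Geoffroy proved that, from every $x_0$ near $\bar x$, the iteration $g_n(x_{n+1}-x_n)+T(x_{n+1})\ni0$ admits a sequence converging to $\bar x$ linearly, and superlinearly if $\lambda_n\to0$. We give a short proof of this theorem from the definition of metric regularity, citing no fixed point theorem, perturbation theorem or variational principle. When the classical Lyusternik–Graves iteration is started from the pair $(x_n,\bar x)$, one geometric series gives both the next iterate and the rates.

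## 1. INTRODUCTION

This note concerns the inclusion
$$T(x)\ni0,\tag{1.1}$$
in which $T:X\rightrightarrows Y$ is a set-valued mapping between Banach spaces, and the generalized proximal point method
$$g_n(x_{n+1}-x_n)+T(x_{n+1})\ni0\quad\text{for }n=0,1,2,\dots\tag{1.2}$$
The functions $g_n:X\to Y$ satisfy $g_n(0)=0$ and have Lipschitz constants $\lambda_n$ on a common neighborhood of the origin.

Suppose that $\bar x$ solves (1.1), that $T$ is metrically regular at $\bar x$ for $0$ with locally closed graph, and that $\sup_n\lambda_n<1/(2\operatorname{reg}T(\bar x|0))$. The main theorem of Aragón Artacho, Dontchev and Geoffroy [1, Theorem 3.1] states that every $x_0$ near $\bar x$ is then the initial point of some sequence obeying (1.2) that converges to $\bar x$ linearly, and superlinearly when $\lambda_n\to0$. Our purpose is to prove this theorem more simply, under the same hypotheses.

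The classical method, with $X=Y$ a Hilbert space, $T$ monotone and $g_n(u)=\lambda_nu$, is due to Martinet [11] and Rockafellar [14]. Pennanen [13] obtained local convergence with strong regularity in place of monotonicity. After [1], the stability of the method under perturbations was studied by Aragón Artacho and Geoffroy [3] and by Aragón Artacho and Gaydu [2].

The difficulty in the theorem is that (1.2) is implicit: one must show that $x_{n+1}$ exists. In [1] this is done with the set-valued fixed point theorem of Dontchev and Hager [7], a local form of Nadler's theorem [12]. One could instead invoke a perturbation or coincidence theorem with an error bound; see [4], [5], [6] and [8, Chapter 5]. All of these results descend from the successive approximations of Lyusternik [10] and Graves [9].

We use the same successive approximations, and claim no novelty for them. The simplification lies in how they are started. To solve (1.2) for $x_{n+1}$, one passes from a point $z$ to a point $z'$ with $-g_n(z-x_n)\in T(z')$. Since $g_n(0)=0\in T(\bar x)$, *the passage from $x_n$ to $\bar x$ is already such a step*. Metric regularity lets each further step be shorter than the preceding one by a factor $q<1/2$. The further steps then add up to at most $q/(1-q)<1$ times the first, so their limit $x_{n+1}$ is closer to $\bar x$ than $x_n$ by that factor.

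Section 2 recalls the definitions. Section 3 contains the theorem, its proof and a comparison with the earlier arguments. Section 4, which the proof does not need, recovers the uniqueness result of [1] for strongly regular mappings and gives two examples.

## 2. METRIC REGULARITY

For $F:X\rightrightarrows Y$ we write $\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$ and $F^{-1}(y)=\{x\mid y\in F(x)\}$. The closed ball with center $x$ and radius $a$ is $\mathcal B_a(x)$, and $d(x,C)$ is the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. A set is *locally closed* at one of its points if it has closed intersection with some closed ball of positive radius about that point.

**Definition 2.1.** Let $\bar y\in F(\bar x)$. One calls $F$ *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa>0$ and some neighborhoods $O$ of $\bar x$ and $V$ of $\bar y$,
$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }x\in O,\ y\in V.\tag{2.1}$$
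The infimum of all such $\kappa$ is denoted by $\operatorname{reg}F(\bar x|\bar y)$.

We use the definition in the following standard form. If $\kappa>\operatorname{reg}F(\bar x|\bar y)$ and $O$, $V$ are small enough, then
$$\begin{gathered}\text{for all }x\in O,\ y\in F(x)\text{ and }y'\in V\text{ there is }x'\text{ with}\\ y'\in F(x')\quad\text{and}\quad\|x'-x\|\le\kappa\|y'-y\|.\end{gathered}\tag{2.2}$$
Indeed, if $y'=y$, take $x'=x$. Otherwise (2.1), which holds with a constant smaller than $\kappa$, gives $d(x,F^{-1}(y'))<\kappa\|y'-y\|$.

As in [1], convergence of $x_n$ to $\bar x$ is *linear* if $\|x_{n+1}-\bar x\|\le\gamma_n\|x_n-\bar x\|$ for all $n$ with $\sup_n\gamma_n<1$, and *superlinear* if this inequality holds with $\gamma_n\to0$.

## 3. CONVERGENCE OF THE PROXIMAL POINT ITERATION

The following is [1, Theorem 3.1], with the rate made explicit. We read $1/0$ as $\infty$.

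**Theorem 3.1.** *Let $X$ and $Y$ be Banach spaces, let $T:X\rightrightarrows Y$, and let $0\in T(\bar x)$. Assume that $T$ is metrically regular at $\bar x$ for $0$ and that $\operatorname{gph}T$ is locally closed at $(\bar x,0)$. Let $U$ be a neighborhood of $0$, and let each $g_n:X\to Y$ vanish at $0$ and be $\lambda_n$-Lipschitz on $U$, where*
$$\sup_n\lambda_n<\frac1{2\operatorname{reg}T(\bar x|0)}.\tag{3.1}$$
*Fix any $\kappa>\operatorname{reg}T(\bar x|0)$ with $\kappa\sup_n\lambda_n<1/2$, as (3.1) permits. Then, for every sufficiently small $a>0$ and every $x_0\in O:=\mathcal B_a(\bar x)$, there is a sequence $x_n$ in $O$ satisfying (1.2) and*
$$\|x_{n+1}-\bar x\|\le\frac{\kappa\lambda_n}{1-\kappa\lambda_n}\,\|x_n-\bar x\|\quad\text{for }n=0,1,2,\dots\tag{3.2}$$
*This sequence converges to $\bar x$ linearly, and superlinearly if $\lambda_n\to0$.*

*Proof.* Put $V=\mathcal B_{a/\kappa}(0)\subset Y$. Take $a$ so small that $\mathcal B_{2a}(0)\subset U$, the set $\operatorname{gph}T\cap(O\times V)$ is closed, and (2.2) holds for $T$.

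Given $x_n\in O$, write
$$q=\kappa\lambda_n<\tfrac12,\qquad r=\|x_n-\bar x\|\le a,\qquad h(z)=-g_n(z-x_n).$$
On $O$ the function $h$ is $\lambda_n$-Lipschitz, and it takes values in $V$ because $\|h(z)\|\le2a\lambda_n\le a/\kappa$.

Starting from $z_{-1}=x_n$ and $z_0=\bar x$, we construct points $z_k\in O$ such that
$$h(z_{k-1})\in T(z_k)\quad\text{and}\quad\|z_k-z_{k-1}\|\le q^kr\quad\text{for }k=0,1,2,\dots\tag{3.3}$$
For $k=0$ this says that $0\in T(\bar x)$ and $\|\bar x-x_n\|\le r$. Once $z_0,\dots,z_k$ are found, (2.2) with $x=z_k$, $y=h(z_{k-1})$ and $y'=h(z_k)$ gives $z_{k+1}$ with $h(z_k)\in T(z_{k+1})$ and
$$\|z_{k+1}-z_k\|\le\kappa\|h(z_k)-h(z_{k-1})\|\le q\|z_k-z_{k-1}\|\le q^{k+1}r.$$
This point lies in $O$, since
$$\|z_{k+1}-\bar x\|\le(q+q^2+\dots+q^{k+1})\,r\le\frac q{1-q}\,r\le a.\tag{3.4}$$

By (3.3) the sequence $z_k$ is Cauchy. Let $x_{n+1}\in O$ be its limit. The pairs $(z_k,h(z_{k-1}))$ lie in the closed set $\operatorname{gph}T\cap(O\times V)$ and tend to $(x_{n+1},h(x_{n+1}))$. Hence $h(x_{n+1})\in T(x_{n+1})$, which is (1.2), while (3.4) gives (3.2) in the limit. The factors in (3.2) have supremum less than $1$ because $\kappa\sup_n\lambda_n<1/2$, and they tend to $0$ if $\lambda_n$ does. $\square$

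Let us compare this with the proof in [1]. There the theorem of [7] is applied to $T^{-1}\circ h$ on a ball whose radius must be prescribed beforehand. This calls for an auxiliary rate $\gamma$, radii $\gamma\|x_n-\bar x\|$, a distance estimate at the center and an estimate of the excess of one set over another. The distance estimate must be strict, so the case $x_n=\bar x$ is set aside. Superlinear convergence takes a second pass with a specially chosen sequence $\gamma_n$. All of this comes on top of the proof of the fixed point theorem, which itself contains an induction and a passage to the limit.

Here only that induction and that limit remain. The base case is the hypothesis $0\in T(\bar x)$, and the single inequality (3.4) keeps the construction inside $O$ and yields both rates.

The factor in (3.2) is not new. It is the lower bound imposed on $\gamma$ in [1], and it appears in [1, Theorem 4.2] for strongly subregular mappings. It also matches the error bounds of coincidence theorems such as [5, Theorem 4.1]. A derivation from a theorem of that kind leaves the existence of $x_{n+1}$ to a more general result, and must ensure that the neighborhoods supplied by that result do not depend on $n$. Above, $O$ is chosen once and depends only on $T$, $\bar x$, $\kappa$ and $U$. Our claim of greater simplicity refers to these two routes, each counted together with the result it cites. We make no comparison with the proofs of the stability theorems in [2] and [3].

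## 4. STRONG REGULARITY AND SHARPNESS

Like the proof in [1], the construction above uses the solution $\bar x$. It shows that a convergent sequence exists, but it is not a rule for selecting one in practice. Under the next property no selection is needed near $\bar x$.

**Definition 4.1.** A mapping $F$ is *strongly regular* at $\bar x$ for $\bar y$ if it is metrically regular there and, for some neighborhood $W$ of $\bar x$, the set $F^{-1}(y)\cap W$ has at most one element for every $y$ near $\bar y$.

We recover [1, Theorem 4.4] by essentially the uniqueness argument given there.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.1, let $T$ be strongly regular at $\bar x$ for $0$. Then, for every sufficiently small $a>0$ and every $x_0\in O=\mathcal B_a(\bar x)$, exactly one sequence in $O$ starts at $x_0$ and satisfies (1.2). This sequence obeys (3.2).*

*Proof.* Only uniqueness remains to be shown. Keep the notation of the preceding proof, and take $a$ so small that $T^{-1}(y)\cap\mathcal B_{2a}(\bar x)$ has at most one element for each $y\in V$. Let $u,v\in O$ be two successors of $x_n\in O$, so that $h(u)\in T(u)$ and $h(v)\in T(v)$. By (2.2) there is $v'$ with $h(v)\in T(v')$ and
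$$\|v'-u\|\le\kappa\|h(v)-h(u)\|\le q\|v-u\|\le a.$$
Both $v$ and $v'$ belong to $T^{-1}(h(v))\cap\mathcal B_{2a}(\bar x)$, so they coincide. Thus $\|v-u\|\le q\|v-u\|$, which forces $u=v$. $\square$

We end with two illustrations. In both, $T$ is the identity, $\bar x=0$ and $\operatorname{reg}T(0|0)=1$.

**Example 4.3.** Let $X=Y=\mathbb R$ and $g_n(u)=-\lambda u$ with $0\le\lambda<1$. Then (1.2) reads
$$x_{n+1}=-\frac{\lambda}{1-\lambda}\,x_n.$$
Hence the factor in (3.2) becomes exact as $\kappa\downarrow1$. For $\lambda=1/2$ no sequence with $x_0\ne0$ converges, so the strict inequality in (3.1) cannot be relaxed.

**Example 4.4.** Let $X=Y$ be the incomplete space of finitely supported real sequences with the supremum norm. Let $S$ be the right shift and $g_n=-S/3$. Every hypothesis of Theorem 3.1 other than completeness holds, with $\lambda_n=1/3$. For $x_0=(\varepsilon,0,0,\dots)$ with $\varepsilon\neq0$, relation (1.2) requires $w=x_1-x_0$ to satisfy $w-Sw/3=-x_0$. This forces
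$$w=-\varepsilon\,(1,\tfrac13,\tfrac19,\dots)\notin X,$$
so not even $x_1$ exists. Every proof of Theorem 3.1 must therefore use completeness. The proof above uses it in one place, to sum a geometric series in $X$.
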